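# A Short Proof of the Corrected Convergence Bound for Federated Multi-Agent RL with Learnable Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated multi-agent reinforcement learning (MARL) with learnable aggregation, a server combines the agents' local gradients with weights that change between rounds. The main theorem of Zhang et al. (PAKDD 2024) bounds the average squared gradient norm of this method for non-*i.i.d.* agents. That theorem is false as printed, so we prove a corrected form. It retains a term and a step-size condition that the authors use in their appendix, and it multiplies the noise terms by $2\tau$, where $\tau$ bounds the number of local updates. Two-agent examples show that none of these three changes can be omitted and that the order $\tau$ is optimal. Our proof tracks one number per agent, the mean squared gradient along its local trajectory, which controls both client drift and sampling noise. It needs no auxiliary lemma, no recursion over local steps and no surrogate objective. It also gives a sharper bound, whose noise and heterogeneity terms vanish with the learning rate.

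**Keywords:** Multi-agent reinforcement learning · Federated learning · Convergence analysis.

## 1 Introduction

Federated learning [5] saves communication by letting clients take several gradient steps between synchronizations, and federated MARL [9] applies this idea to policy learning. The framework FMRL-LA of Zhang et al. [10] replaces the server's average by a weighted sum. Its main theoretical result [10, Theorem 2] allows different local objectives, unequal numbers of local updates, unnormalized weights, and noise whose variance grows with the gradient.

The published argument passes through three lemmas, a proposition and a long chain of estimates. It bounds the displacement of the local parameters, converts that into a bound on gradient drift, and converts it again to handle the noise. Other analyses with state-dependent noise are organized similarly [3, 8].

We observe that drift and noise are both bounded by affine functions of one quantity, the mean squared gradient of an agent during a round. One linear inequality bounds this quantity, and one descent estimate finishes the proof. The idea of bounding a quantity by a small multiple of itself comes from the drift analysis of FedNova [7]. The saving lies in the quantity to which we apply it.

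The printed statement cannot be proved, because it fails even for two agents with equal weights. We prove it under the step-size condition of the authors' own appendix. All terms of the appendix bound that do not involve the noise level $\sigma$ keep their constants. The remaining terms gain a factor $2\tau$, and a factor of this order is unavoidable.

## 2 Preliminary

**Federated MARL** There are $n$ agents, and agent $i$ has a differentiable loss $F_i:\mathbb R^d\to\mathbb R$ on policy parameters. The global objective is $F=\frac1n\sum_{i=1}^nF_i$. The environment enters the analysis only through these losses and their stochastic gradients.

**Convergence Measure** Let $\bar\theta^k$ be the global model at the start of round $k$, with $\bar\theta^1$ fixed. For a run of $K$ rounds we write

$$\mathcal G_K=\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(\bar\theta^k)\|^2,\qquad \Delta=F(\bar\theta^1)-\mathbb EF(\bar\theta^{K+1}).$$

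The final model is written $\bar\theta^K$ in [10]. We read it as the model after the last round, which is what the telescoping sum there produces. Our counterexamples work with either index.

## 3 Federated Updates with Weighted Aggregation

**Server Side** In round $k$, agent $i$ has a weight $w_i^k\in[0,1]$ and makes $\tau_i^k\in\{1,\dots,\tau\}$ local updates. With learning rate $\eta>0$, the server sets

$$\bar\theta^{k+1}=\bar\theta^k-\eta\sum_{i=1}^nw_i^k\sum_{j=0}^{\tau_i^k-1}g_i^{k,j}.\tag{1}$$

The total weight $M^k=\sum_iw_i^k$ need not equal one. As in the analysis of [10], the weights and step counts are given numbers.

**Client Side** The vector $g_i^{k,j}$ is a stochastic gradient of $F_i$ at $\theta_i^{k,j}$, where

$$\theta_i^{k,0}=\bar\theta^k,\qquad\theta_i^{k,j+1}=\theta_i^{k,j}-\eta g_i^{k,j}.\tag{2}$$

Let $Y_i^k=\sum_{j<\tau_i^k}\nabla F_i(\theta_i^{k,j})$. The weights enter our bound through

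$$\bar A=\frac2K\sum_{k=1}^K\mathbb E\Big\|\sum_{i=1}^n\Big(w_i^k-\frac1{n\tau_i^k}\Big)Y_i^k\Big\|^2,\qquad \bar W=\frac1K\sum_{k=1}^K\sum_{i=1}^n(w_i^k)^2\tau_i^k.\tag{3}$$

Here $\bar A$ is the weight-mismatch term defined in [10].

## 4 Convergence Analysis

We work under the following assumptions.

**Assumption 1** *(Smoothness) Each $\nabla F_i$ is $L$-Lipschitz, where $L>0$.*

**Assumption 2** *(Local noise) There are $\mu,\sigma\ge0$ such that, conditionally on all mini-batches drawn earlier by any agent, $g_i^{k,j}$ has mean $\nabla F_i(\theta_i^{k,j})$ and variance at most $\mu\|\nabla F_i(\theta_i^{k,j})\|^2+\sigma^2$. Simultaneous draws are ordered by agent index.*

**Assumption 3** *(Dissimilarity) There are $\beta\ge1$ and $\kappa\ge0$ such that*

$$\sum_{i=1}^nc_i\|\nabla F_i(\theta)\|^2\le\beta^2\|\nabla F(\theta)\|^2+\kappa^2\quad\text{for all }\theta,$$

*both for $c_i=1/n$ and for $c_i=w_i^k$, $1\le k\le K$.*

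The first two are Assumptions 1 and 3 of [10], with the fresh sampling used in [10, Eqs. (17), (20)] made explicit. The third is the part of Assumption 4 of [10] that the published proof uses.

Put

$$m=\mu L\eta\tau,\qquad B=2L^2\eta^2\tau(2\mu+1+\tau),\qquad Q=\beta^2(m+2B).\tag{4}$$

In this notation the constants of [10] are

$$C=\frac{L^2\eta^2\sigma^2}{Q},\quad D=\frac{(1-2m\beta^2)\kappa^2}{2Q(1+4\beta^2)},\quad E=\frac{m\kappa^2}{2Q},\quad H=\frac{L\eta\sigma^2}{2K}\sum_{k=1}^K(M^k)^2,\tag{5}$$

where $H$ is called $F$ there. For $\lambda\ge1$, consider the inequality

$$\mathcal G_K\le\frac{4\Delta}{K\eta}+4\Big(\bar A+D+E+\lambda\big(C+H+\mu\eta C\bar W\big)\Big).\tag{6}$$

Theorem 2 of [10] asserts (6) with $\lambda=1$ and without $\bar A$, for large $K$, whenever $L\eta<1$ and $B<1$. Its appendix version [10, Eq. (39)] includes $\bar A$ and is derived under the stronger condition

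$$2Q\le1-B.\tag{7}$$

Theorem 1 is our sharper bound, and Theorem 2 is the corrected theorem of [10]. Both are proved in Appendix A.2.

**Theorem 1.** *Let the iterates follow (1) and (2), and let Assumptions 1–3 and condition (7) hold. Then, for every $K\ge1$,*

$$\mathcal G_K\le\frac{4\Delta}{K\eta}+4\Big(\bar A+\frac{B+m}{1-B}\,\kappa^2+2L^2\eta^2(\tau-1)\sigma^2+L\eta\bar W\sigma^2\Big).\tag{8}$$

**Theorem 2.** *Under the same hypotheses, (6) holds with $\lambda=2\tau$ for every $K\ge1$. If $\tau=1$ or $\sigma=0$, it holds with $\lambda=1$.*

**Discussion** The $\kappa^2$ and $\sigma^2$ terms in (8) tend to zero with $\eta$. In contrast, $D+E\ge\kappa^2/(2Q(1+4\beta^2))$ diverges as $\eta\to0$ whenever $\kappa>0$.

The proof conditions on the start of a round. Theorem 1 therefore also covers weights learned from earlier rounds, with $\bar W$ replaced by its expectation. Weights that depend on the current round's samples are covered neither here nor by the argument of [10].

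**Special Cases** If $w_i^k=1/(n\tau_i^k)$, the choice considered in [10, Theorem 3], then $\bar A=0$ and $\bar W\le1/n$. If $F$ is also bounded below, then $\eta=1/(L\sqrt K)$ satisfies (7) for large $K$, and (8) gives $\mathcal G_K=O(K^{-1/2})$.

## 5 Counterexamples

Each of the three corrections is needed even after the other two are made. The examples, given in Appendix A.3, have two agents and one parameter. They satisfy Assumption 4 of [10] in full, with the same constants for all weight vectors of total mass at most one.

**Proposition 1.** *Under Assumptions 1–3, inequality (6) can fail for all sufficiently large $K$ in each of the following cases:*

*(a) condition (7) holds and $\lambda$ is arbitrary, but $\bar A$ is omitted;*

*(b) condition (7) holds and $\bar A$ is kept, but $1\le\lambda<\tau/256$;*

*(c) $\bar A$ is kept and $\lambda$ is arbitrary, but (7) is weakened to $L\eta<1$ and $B<1$.*

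**Source of the Missing Factor** Case (b) uses equal weights and refutes both the main-text and the appendix versions of the published bound. In [10, Eq. (20)], and again just before [10, Eq. (27)], a sum of $\sigma^2$ over local steps is replaced by a single $\sigma^2$.

Separately, [10, Eq. (16)] treats $Y_i^k$ as deterministic, although it depends on the noise of earlier local steps. Our proof allows for this dependence.

## 6 Related Work

**Federated Optimization** The closest earlier proof is that of FedNova [7], which [10] adapts. From it we take the splitting of a local displacement into gradients and noise, and the absorption of a small multiple of the unknown. FedNova assumes $\mu=0$, analyzes a reweighted objective, and returns to $F$ through a second theorem. Drift can also be bounded by unrolling a recursion [4] or by induction over local steps [6].

For state-dependent noise, Huang et al. [3] and Wang et al. [8] use separate lemmas for descent, for drift, and for the noise level along the local trajectory. Their noise and heterogeneity conditions are more general than ours for losses bounded below, but they treat equal weights and step counts. In our argument one unknown serves for both drift and noise. The descent step itself follows the standard analysis of SGD [2], with bias and noise separated as in [1].

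**Federated MARL** Xu et al. [9] bound the gradient norm for periodic averaging with varying numbers of local updates. Zhang et al. [10] introduce learned weights and the term $\bar A$. Our results concern only their non-*i.i.d.* bound, not their *i.i.d.* theorem or their experiments.

## 7 Conclusion

The non-*i.i.d.* bound for weighted aggregation follows from one estimate on the client side and one on the server side. The published statement needs its mismatch term, a stronger step-size condition, and a factor of order $\tau$ on the noise. With these corrections it holds for every number of rounds, as a consequence of the sharper bound (8).

## A Appendix

### A.1 Proof Preliminaries

Write $a=L\eta$ and $s=a^2(\tau-1)\sigma^2$. Since $B=4am+2a^2\tau(\tau+1)$ and $\beta\ge1$, condition (7) gives

$$B\le\tfrac15,\qquad a\le\tfrac14,\qquad 4am\le B.\tag{9}$$

We use Jensen's inequality, the smoothness bound $F(x+y)\le F(x)+\langle\nabla F(x),y\rangle+\frac L2\|y\|^2$, and Young's inequality

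$$\|y+z\|^2\le(1+\epsilon)\|y\|^2+(1+1/\epsilon)\|z\|^2\qquad(\epsilon>0).\tag{10}$$

All iterates have finite second moments, because the gradients grow at most linearly.

Fix a round, condition on the earlier rounds, and drop the index $k$. Let

$$x=\bar\theta^k,\qquad G=\nabla F(x),\qquad v_{ij}=\nabla F_i(\theta_i^{k,j}),\qquad e_{ij}=g_i^{k,j}-v_{ij}.$$

By Assumption 2, the $e_{ij}$ have mean zero and are pairwise orthogonal in mean square, with $\mathbb E\|e_{ij}\|^2\le\mu\mathbb E\|v_{ij}\|^2+\sigma^2$. The one-round versions of (3) are $A=2\mathbb E\|\sum_i(w_i-\frac1{n\tau_i})Y_i\|^2$ and $W=\sum_iw_i^2\tau_i$. The quantity we track is

$$P_i=\frac1{\tau_i}\sum_{j<\tau_i}\mathbb E\|v_{ij}\|^2.$$

### A.2 Proof of Theorems

*Proof of Theorem 1.*

**Client Side** For $j<\tau_i$, smoothness, Jensen's inequality and orthogonality give

$$\mathbb E\|v_{ij}-v_{i0}\|^2\le a^2\,\mathbb E\Big\|\sum_{l<j}v_{il}+\sum_{l<j}e_{il}\Big\|^2\le2a^2\big((j+\mu)\tau_iP_i+j\sigma^2\big).$$

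The average value of $j$ is $(\tau_i-1)/2$, so

$$R_i:=\frac1{\tau_i}\sum_{j<\tau_i}\mathbb E\|v_{ij}-v_{i0}\|^2\le\frac B2P_i+s.\tag{11}$$

By (10) with $\epsilon=1/3$, we have $P_i\le\frac43\|v_{i0}\|^2+4R_i$. Hence

$$(1-2B)P_i\le\tfrac43\|\nabla F_i(x)\|^2+4s.\tag{12}$$

**Server Side** Write (1) as $\bar\theta^{k+1}=x-\eta u$. Put $h=\sum_iw_iY_i$ and $\bar h=\mathbb Eh=\mathbb Eu$. Orthogonality gives

$$V:=\mathbb E\|u-h\|^2\le\sum_iw_i^2\tau_i(\mu P_i+\sigma^2).\tag{13}$$

Applying (10) with $\epsilon=a$ to $u-\bar h=(u-h)+(h-\bar h)$, we get

$$\mathbb E\|u\|^2\le\|\bar h\|^2+(1+a)V+(1+1/a)\,\mathbb E\|h-\bar h\|^2.$$

Smoothness and $a\le1/4$ now yield

$$\begin{aligned}
\frac{\mathbb EF(\bar\theta^{k+1})-F(x)}{\eta}
&\le-\langle G,\bar h\rangle+\tfrac a2\mathbb E\|u\|^2\\
&\le-\langle G,\bar h\rangle+\tfrac13\|\bar h\|^2+\tfrac23\mathbb E\|h-\bar h\|^2+\tfrac{1+a}2\,aV\\
&=-\tfrac7{12}\|G\|^2+\tfrac23\mathbb E\|h-G\|^2-\tfrac13\|\bar h-\tfrac12G\|^2+\tfrac{1+a}2\,aV\\
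&\le-\tfrac7{12}\|G\|^2+A+\frac1n\sum_iR_i+\tfrac{1+a}2\,aV.
\end{aligned}\tag{14}$$

The equality follows by expanding the squares. The last line applies (10) with $\epsilon=2$, and then Jensen's inequality, to

$$h-G=\sum_i\Big(w_i-\frac1{n\tau_i}\Big)Y_i+\frac1n\sum_i\frac1{\tau_i}\sum_{j<\tau_i}(v_{ij}-v_{i0}).$$

**Combining the Two Sides** Let $\Gamma=\beta^2\|G\|^2+\kappa^2$. Note that $w_i^2\tau_i\le\tau w_i$, and that (9) gives $4\mu s\le B\sigma^2\le(1-2B)\sigma^2/3$. Substituting (12) into (11) and (13) and using Assumption 3, we obtain

$$\frac1n\sum_iR_i\le\frac{\frac23B\Gamma+s}{1-2B},\qquad aV\le\frac43\Big(\frac{m\Gamma}{1-2B}+aW\sigma^2\Big).$$

The last two terms of (14) therefore sum to at most

$$\gamma\Gamma+2s+aW\sigma^2,\qquad\text{where }\gamma=\frac{2(B+m+am)}{3(1-2B)}.$$

We bound $\gamma$ in two ways. First, $2am\le B$ and (7) give $2\beta^2(B+m+am)\le2Q-\beta^2B\le1-2B$, so $\beta^2\gamma\le1/3$. Second, $am\le\frac14\min(B,m)\le\frac18(B+m)$ and $B\le1/5$ give $\gamma\le\frac{3(B+m)}{4(1-2B)}\le\frac{B+m}{1-B}$. Thus

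$$\frac{\mathbb EF(\bar\theta^{k+1})-F(x)}{\eta}\le-\frac14\|G\|^2+A+\frac{B+m}{1-B}\kappa^2+2s+aW\sigma^2.\tag{15}$$

Taking total expectations and averaging over $k=1,\dots,K$ proves (8). ∎

*Proof of Theorem 2.* Condition (7) is equivalent to $B\le(1-2m\beta^2)/(1+4\beta^2)$, and it gives $1/(2Q)\ge1/(1-B)\ge1$. Also $\sum_i(w_i^k)^2\tau_i^k\le\tau(M^k)^2$. Hence

$$\frac{B+m}{1-B}\kappa^2\le D+E,\qquad 2s\le(\tau-1)C,\qquad a\bar W\sigma^2\le2\tau H.$$

Since $\mu\eta C\bar W\ge0$, inequality (8) implies (6) with $\lambda=2\tau$.

If $\sigma=0$, then (6) does not depend on $\lambda$. If $\tau=1$, then $s=0$ and $h=\bar h$, so $\mathbb E\|u\|^2=\|\bar h\|^2+V$. The last term of (14) can then be replaced by $aV/2$, whose $\sigma^2$ part in (13) is $aW\sigma^2/2$. This averages to at most $H$, so $\lambda=1$ suffices. ∎

### A.3 Proof of Proposition 1

Take $d=1$, $n=2$, $L=\kappa=1$, $\mu=0$, and

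$$F_1(\theta)=c\cos\theta,\qquad F_2(\theta)=-\cos\theta,\qquad 0\le c<1.$$

Since $|F_i'|\le1$, we have $\sum_iw_i|F_i'|^2\le\kappa^2$ for all weights of total mass at most one. Both Assumption 3 and the dissimilarity assumption of [10] therefore hold for every $\beta\ge1$. Moreover $|\Delta|\le1$, $E=\mu\eta C\bar W=0$, and

$$C=\frac{\sigma^2}{4\beta^2\tau(\tau+1)},\qquad D=\frac1{4B\beta^2(1+4\beta^2)}.$$

For (a) and (b), let $\tau\ge6$ and choose

$$c=0,\qquad\beta=\tau,\qquad\eta=\frac1{5\tau^2},\qquad(\tau_1^k,\tau_2^k)=(\tau,1),\qquad\bar\theta^1=\frac\pi4.$$

Then $2/25\le B\beta^2\le4/25$, so (7) holds and $D\le1/\tau^2$. Also $F'(\theta)^2=(1-\cos2\theta)/8$.

**(a)** Use exact gradients, so that $\sigma=0$, and weights $(1,0)$. The global model never moves, so $\Delta=0$ and $\mathcal G_K=1/8$. Without $\bar A$, the right side of (6) is $4D\le1/9$.

**(b)** Use weights $(\frac12,\frac12)$. Agent 2 has exact gradients, and the stochastic gradients of agent 1 are independent $N(0,\sigma^2)$ variables with $\sigma^2=20\tau$. Since $Y_1^k=0$ and $w_2^k=1/(n\tau_2^k)$, we have $\bar A=0$. The update is

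$$\bar\theta^{k+1}=\bar\theta^k-\frac\eta2\sin\bar\theta^k-Z_k,$$

where $Z_k$ is independent of $\bar\theta^k$ and is centered Gaussian with variance $\eta^2\tau\sigma^2/4=\eta$. The numbers $q_k=\mathbb E\cos2\bar\theta^k$ satisfy $q_1=0$ and

$$q_{k+1}=e^{-2\eta}\,\mathbb E\cos\big(2\bar\theta^k-\eta\sin\bar\theta^k\big)\le e^{-2\eta}(q_k+\eta).$$

Because $1+2\eta\le e^{2\eta}$, induction gives $q_k\le1/2$ for all $k$. Hence $\mathcal G_K\ge1/16$.

On the other hand, $C\le1/\tau$, $D\le1/\tau$ and $H=2/\tau$. The right side of (6) is therefore at most $4/(K\eta)+16\lambda/\tau$. If $\lambda<\tau/256$, this is below $1/16$ for all large $K$.

**(c)** Use exact gradients and choose

$$\tau=2,\quad\eta=\tfrac14,\quad(\tau_1^k,\tau_2^k)=(1,2),\quad(w_1^k,w_2^k)=(\tfrac12,\tfrac14),\quad c=\frac{1+\cos\eta}2,\quad\bar\theta^1=\frac\pi2.$$

Then $L\eta<1$, $B=3/4$ and $\bar A=0$. Starting from $\pi/2$, we have $Y_1^k=-c$ and $Y_2^k=1+\cos\eta=2c$, so the weighted updates cancel. Thus $\Delta=0$ and $\mathcal G_K=(1-c)^2/4>0$ for every $K$. The right side of (6) equals $4D$, which is smaller than this once $\beta$ is large enough. ∎
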